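# Boundary Value Problems for Symmetric Systems under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Introduction.

The extended Hamiltonian condition for convex problems of Lagrange is a first-order system with a symmetric coefficient matrix, a maximal monotone term and a convex constraint. We study such systems in any number of independent variables, with no Lagrangian assumed, and determine their boundary conditions. Suppose that the domain is bounded and Lipschitz and the coefficients are Lipschitz. Suppose also that the constraint sets are uniformly bounded, have interior points and vary continuously, and that the monotone term is locally summable inside them. Then a solution exists for every dissipative boundary relation which is maximal *among those contained in the constraint*. It is unique for strictly monotone terms and for hyperbolic initial-boundary value problems. For a fixed constraint set, this maximality is also necessary for solvability with the energy estimate. Every classical maximal dissipative condition has an explicit relaxation of this kind. Unbounded constraints are treated in two cases: arcs under a condition of Slater type, and systems with constant data in a slab.

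## 1. Hamiltonian Conditions as Symmetric Systems.

In Rockafellar's theory [1], a convex Lagrangian determines a concave-convex Hamiltonian $H(t,x,p)$, a state constraint $X(t)$ and a dual state constraint $P(t)$. Extremals are pairs $z=(x,p)$ of arcs of bounded variation. Set
$$Sz=-(p,x),\qquad A(t,z)=\partial_x(-H)(t,x,p)\times\partial_pH(t,x,p).$$
The absolutely continuous part of the extended Hamiltonian condition then reads
$$S\dot z+A(t,z)\ni0. \tag{1.1}$$
The matrix $S$ is symmetric and indefinite. The operator $A(t,\cdot)$ is maximal monotone, and the closure of its domain is $D(t)=\operatorname{cl}X(t)\times\operatorname{cl}P(t)$. The singular part of $-S\,dz$ must be normal to $D(t)$. If instead $S=I$ and $A$ is the normal cone $N_{D(t)}$, one obtains Moreau's sweeping process [2].

In [1] the endpoint constraints can be imposed on $x$ or on $p$, and this produces two value functions for each problem. That device needs a Lagrangian and a product constraint, as does the later theory of Pennanen and Perkkiö [3]. We want to know what replaces it for an arbitrary convex $D$.

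The question makes sense in every dimension. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with boundary $\Gamma$, surface measure $ds$ and outer normal $\nu$. Let $S_1,\dots,S_d$ be symmetric $N\times N$ matrices, Lipschitz in $y\in\bar\Omega$, and write $S_\eta=\sum\eta_iS_i$. We consider
$$Tz+A(y,z)\ni0,\qquad Tz=\sum_i\Big(\partial_i(S_iz)-\tfrac12(\partial_iS_i)z\Big). \tag{1.2}$$
A summable right side $f$ is accommodated by replacing $A$ with $A-f$. For Lipschitz $z$ and $w$,
$$\int_\Omega(w\cdot Tz+z\cdot Tw)\,dy=Q(z,w),\qquad Q(k,k')=\int_\Gamma k\cdot S_\nu k'\,ds. \tag{1.3}$$
We abbreviate $Q(k,k)$ to $Q(k)$.

Linear systems of this form are those of Friedrichs [4]. Their natural boundary conditions are the maximal dissipative ones, for which well-posedness is proved under smoothness and rank hypotheses at the boundary [5], [6]. Trostorff [7] characterizes nonlinear boundary conditions for a class of unconstrained systems.

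With a fixed convex constraint, Després, Lagoutière and Seguin [8] solved the hyperbolic Cauchy problem in the whole space. Their formulation was adapted in [9] to boundary value problems without the constraint. When both are present, the results known to us rely on the structure of particular systems. The closest are those of Babadjian and Mifsud [10] and Babadjian and Crismale [11] on perfect plasticity, where the boundary condition was found to need relaxation.

The following assumptions are in force throughout.

**(H₁)** The sets $D(y)$, $y\in\bar\Omega$, are closed and convex with nonempty interior. The multifunction $D$ has closed graph and is lower semicontinuous.

**(H₂)** For almost every $y$, the operator $A(y,\cdot)$ is maximal monotone on $\mathbb R^N$, and the closure of its domain is $D(y)$. Its resolvent is measurable in $y$.

**(H₃)** If $\zeta\in\operatorname{int}D(y_0)$, the element of least norm $A^0(y,\zeta)$ is summable in $y$ near $y_0$.

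For (1.1) these follow from assumptions $(S_1)$–$(S_3)$ of [1], by Proposition 5 there and its proof.

Let $\mathcal D$ be the set of $k\in L^\infty(\Gamma;\mathbb R^N)$ with $k(y)\in D(y)$ a.e. A set $\mathcal R\subset\mathcal D$ is *dissipative* if
$$Q(r-r')\ge0\quad\text{for all }r,r'\in\mathcal R.$$
It is *relatively maximal* if it is dissipative and lies in no larger dissipative subset of $\mathcal D$. Theorems 2 and 3 show that, for bounded constraints, these are the right boundary conditions. They may be nonlinear and nonlocal, and nothing is assumed about the rank of $S_\nu$. An analogous restricted maximality occurs for scalar conservation laws in the work of Andreianov and Sbihi [12].

Our argument combines a version of the inequality in [1, Theorem 1] with weak traces in the manner of Anzellotti [13] and the monotonicity method of Minty and of Debrunner and Flor [14]. Encoding an inclusion in a single energy balance is familiar from self-dual variational principles [15].

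We use standard facts on multifunctions from [16, Chapters 4, 5, 12, 14]. By (H₁), the set $O=\{(y,\zeta)\mid\zeta\in\operatorname{int}D(y)\}$ is relatively open, and the nearest point $P_y\zeta$ of $D(y)$ is continuous in $(y,\zeta)$. A partition of unity gives a smooth function $c$ and a number $\delta>0$ such that
$$|\zeta-c(y)|\le2\delta\implies\zeta\in D(y). \tag{1.4}$$
For every compact $K\subset O$ there is a summable $\rho$ such that
$$|b|\le\rho(y)\quad\text{whenever }(y,\zeta)\in K,\ b\in A(y,\zeta). \tag{1.5}$$
Indeed, near $(y_0,\zeta_0)\in O$ one tests monotonicity against the points $\zeta_0\pm\varepsilon e_i$ and applies (H₃).

## 2. Boundary Values and Integration by Parts.

Let $\mathcal Z$ be the set of $z\in L^\infty(\Omega;\mathbb R^N)$ such that $z(y)\in D(y)$ a.e. and $Tz$ is a finite measure on $\Omega$. For such $z$ we always write
$$-Tz=\mu=a\,dy+\xi\,d\theta,$$
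where $\theta$ is a nonnegative singular measure and $|\xi|=1$. Primes mark the corresponding objects for $z'$. Put
$$\sigma(y,\xi)=\sup\{\zeta\cdot\xi\mid\zeta\in D(y)\}.$$
This is lower semicontinuous and bounded below by $c(y)\cdot\xi$. We use the convention $0\cdot\infty=0$.

**Proposition 1.** *For each $z\in\mathcal Z$ there is $k\in\mathcal D$ such that*
$$\int_\Omega z\cdot Tw\,dy-\int_\Omega w\cdot d\mu=Q(k,w)\quad\text{for all }w\in C^1(\bar\Omega). \tag{2.1}$$
*The function $S_\nu k$ is uniquely determined.*

We call any such $k$ a *boundary value* of $z$.

**Proof.** Uniqueness is clear. Cover $\bar\Omega$ by finitely many balls $U$ with the following property. There is a smooth, compactly supported probability density $\kappa$ such that $y+\varepsilon h\in\Omega$ for $y\in\bar\Omega\cap\bar U$, $h\in\operatorname{supp}\kappa$ and small $\varepsilon>0$. Extending functions by zero outside $\Omega$, put
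$$z_\varepsilon(y)=\int z(y+\varepsilon h)\kappa(h)\,dh,\qquad \psi^\varepsilon(y)=\int\psi(y-\varepsilon h)\kappa(h)\,dh,$$
and define $\mu_\varepsilon$ like $z_\varepsilon$.

Friedrichs's lemma [17] says that the commutator of a mollifier with a first-order operator having Lipschitz leading coefficients tends strongly to zero on $L^2$. Hence $Tz_\varepsilon+\mu_\varepsilon\to0$ in $L^2(\Omega\cap U)$. By Fubini's theorem, every bounded $\psi$ vanishing outside $U$ satisfies
$$\int_\Omega\psi\cdot Tz_\varepsilon\,dy+\int_\Omega\psi^\varepsilon\cdot d\mu\longrightarrow0. \tag{2.2}$$
Since $z$ is bounded and $D$ has closed graph and convex values,
$$\operatorname{dist}(z_\varepsilon(y),D(y))\to0\quad\text{for every }y\in\bar\Omega\cap U. \tag{2.3}$$
The same holds for $z^\varepsilon$ at every point of $\Omega$.

If $w\in C^1$ is supported in $U$, then $w^\varepsilon\to w$ boundedly at every point of $\Omega$. By (1.3) and (2.2), $Q(z_\varepsilon,w)$ tends to the left side of (2.1). Thus every weak\* cluster point $k_U$ of $z_\varepsilon$ in $L^\infty(\Gamma\cap U)$ satisfies (2.1) for such $w$. It takes its values in $D(y)$ by (2.3) and convexity. The functions $S_\nu k_U$ agree on overlaps, so a partition of unity combines the $k_U$ into the required $k$. ∎

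The proof also shows that
$$S_\nu z_\varepsilon\to S_\nu k\quad\text{weak* in }L^\infty(\Gamma\cap U). \tag{2.4}$$

**Theorem 1.** *Let $z,z'\in\mathcal Z$ have boundary values $k,k'$, and let $0\le\varphi\in C^1(\bar\Omega)$. Then the quantity*
$$\begin{aligned}E_\varphi(z,z')={}&\int_\Omega\varphi\,(a\cdot z'+a'\cdot z)\,dy+\int_\Omega\varphi\,\sigma(y,\xi)\,d\theta+\int_\Omega\varphi\,\sigma(y,\xi')\,d\theta'\\&-\int_\Omega z\cdot S_{\nabla\varphi}z'\,dy+Q(\varphi k,k')\end{aligned}$$
*is nonnegative.*

**Proof.** The expression is additive in $\varphi$, so we may suppose $\varphi$ supported in one ball $U$. Take $w=\varphi z'_\varepsilon$ in (2.1), for which $Tw=\varphi Tz'_\varepsilon+S_{\nabla\varphi}z'_\varepsilon$. Applying (2.2) to $z'$ with $\psi=\varphi z$, we obtain
$$\int\varphi z'_\varepsilon\cdot d\mu+\int(\varphi z)^\varepsilon\cdot d\mu'-\int z\cdot S_{\nabla\varphi}z'_\varepsilon\,dy+Q(\varphi k,z'_\varepsilon)\longrightarrow0.$$
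The last term converges by (2.4). The integrals with respect to $dy$ converge because the mollified functions are uniformly bounded and converge in measure. For the singular parts, (2.3) gives at every point of $\Omega$
$$\limsup\varphi z'_\varepsilon\cdot\xi\le\varphi\,\sigma(y,\xi),\qquad\limsup(\varphi z)^\varepsilon\cdot\xi'\le\varphi\,\sigma(y,\xi').$$
Fatou's lemma completes the proof. ∎

Although boundary values are only weak limits, they determine the quadratic flux.

**Corollary.** *For $z,z'\in\mathcal Z$, the distribution $m=\sum\partial_i(z\cdot S_iz')$ is a finite measure on $\Omega$, and*
$$\int_\Omega\varphi\,dm+\int_\Omega z\cdot S_{\nabla\varphi}z'\,dy=Q(\varphi k,k')\quad\text{for all }\varphi\in C^1(\bar\Omega). \tag{2.5}$$

**Proof.** Apply Theorem 1 to $z$ and $\pm z'$, with $D$ replaced by a large ball. For $\varphi\ge0$ this gives
$$\Big|Q(\varphi k,k')-\int z\cdot S_{\nabla\varphi}z'\,dy\Big|\le C\int_\Omega\varphi\,d(|\mu|+|\mu'|).$$
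The functional on the left is therefore a measure on $\bar\Omega$ which does not charge $\Gamma$. Its restriction to $\Omega$ is $m$. ∎

## 3. The Extended Inclusion.

We call $z\in\mathcal Z$ a *solution* of (1.2) if
$$a(y)\in A(y,z(y))\quad\text{a.e.}, \tag{3.1}$$
$$-\tfrac12\sum_i\partial_i(z\cdot S_iz)=a\cdot z\,dy+\sigma(y,\xi)\,d\theta\quad\text{in }\Omega. \tag{3.2}$$
Formally the left side of (3.2) is $z\cdot\mu$. Thus (3.2) expresses the normality of $\xi$ to $D$ at $z$ without requiring values of $z$ on a null set.

By Theorem 1 with $z'=z$, the right side of (3.2) always dominates the left. By (2.5), the total mass of the difference is
$$e(z)=\int_\Omega a\cdot z\,dy+\int_\Omega\sigma(y,\xi)\,d\theta+\tfrac12Q(k)\ \ge0. \tag{3.3}$$
Hence (3.2) is equivalent to $e(z)=0$, and it implies $E_\varphi(z,z)=0$ for all $\varphi$.

**Proposition 2.** *If $z,z'\in\mathcal Z$ satisfy (3.2) and $0\le\varphi\in C^1(\bar\Omega)$, then*
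$$\int\varphi\,(a-a')\cdot(z-z')\,dy+\tfrac12Q(\varphi(k-k'),k-k')\le\tfrac12\int(z-z')\cdot S_{\nabla\varphi}(z-z')\,dy. \tag{3.4}$$

**Proof.** The right side minus the left is $E_\varphi(z,z')-\frac12E_\varphi(z,z)-\frac12E_\varphi(z',z')$, which equals $E_\varphi(z,z')\ge0$. ∎

For constant coefficients, a fixed constraint and constant $z'$, this yields the entropy inequalities used in [8]. For arcs we recover the condition of [1].

**Proposition 3.** *Let $\Omega=(t_0,t_1)$ and $T=S\,d/dt$, with $S$ constant and nonsingular. Then $\mathcal Z$ consists of the arcs of bounded variation with values in $D(t)$, and $k=(z(t_0+),z(t_1-))$. Condition (3.2) holds if and only if $\xi(t)$ is normal to $D(t)$ at both $z(t+)$ and $z(t-)$ for $\theta$-almost every $t$.*

**Proof.** The first assertions are immediate. Integration by parts [1, Proposition 1] turns (3.3) into
$$e(z)=\int\Big[\sigma(t,\xi)-\tfrac12\big(z(t+)+z(t-)\big)\cdot\xi\Big]d\theta.$$
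Both one-sided limits belong to $D(t)$, so this vanishes exactly when both maximize $\zeta\cdot\xi$ over $D(t)$, $\theta$-almost everywhere. ∎

## 4. Existence and the Necessity of Relative Maximality.

Fix a relatively maximal $\mathcal R$. It is nonempty. It is also *saturated*: if $k\in\mathcal R$, $k'\in\mathcal D$ and $S_\nu k'=S_\nu k$, then $k'\in\mathcal R$. The boundary condition $k\in\mathcal R$ is therefore unambiguous.

A *test triple* $(w,b,r)$ consists of a function $w\in C^1(\bar\Omega)$ with $w(y)\in\operatorname{int}D(y)$ everywhere, a measurable selection $b(y)\in A(y,w(y))$, and an element $r\in\mathcal R$. No relation between $r$ and $w|_\Gamma$ is required. By (1.5), $b$ is summable. For a bounded measurable selection $z$ of $D$ and $\ell\in\mathcal D$, put
$$G_{w,b,r}(z,\ell)=\int_\Omega\big[z\cdot Tw+b\cdot(z-w)\big]dy+Q(\ell,r-w)-\tfrac12Q(r). \tag{4.1}$$
This is affine and weak\* continuous in $(z,\ell)$.

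**Proposition 4.** *A bounded measurable selection $z$ of $D$ is a solution with boundary value in $\mathcal R$ if and only if there is $\ell\in\mathcal D$ such that*
$$G_{w,b,r}(z,\ell)\le0\quad\text{for all test triples.} \tag{4.2}$$

**Proof.** For $z\in\mathcal Z$, formula (2.1) gives
$$\begin{aligned}G_{w,b,r}(z,\ell)={}&\int a\cdot z\,dy+\int w\cdot\xi\,d\theta+\tfrac12Q(k)\\&-\int(b-a)\cdot(w-z)\,dy-\tfrac12Q(k-r)+Q(k-\ell,w-r).\end{aligned} \tag{4.3}$$
If $z$ is a solution and $\ell=k\in\mathcal R$, this is at most $e(z)=0$.

Conversely, assume (4.2). Take $w=c+\delta u$, where $u\in C_c^1(\Omega)$ and $|u|\le1$. By (1.5), $\int z\cdot Tu\,dy$ is bounded above independently of $u$. Hence $z\in\mathcal Z$, and (4.3) is available.

We next enlarge the class of test functions. Let $u$ be any bounded Borel selection of $D$ on $\bar\Omega$, let $0<\lambda<1$, and put
$$w=(1-\lambda)u+\lambda c.$$
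Choose uniformly bounded continuous $u_j$ converging to $u$ almost everywhere for the measure $dy+d\theta+ds$. Replacing $u_j(y)$ by $P_yu_j(y)$, we may suppose them selections of $D$. Choose smooth $w_j$ within $\lambda\delta/j$ of $(1-\lambda)u_j+\lambda c$. By (1.4), their graphs lie in one compact subset of $O$.

By (1.5), a subsequence of $b_j=A^0(y,w_j)$ converges weakly in $L^1$ to some $b$. On the interior of its domain $A(y,\cdot)$ is upper semicontinuous with compact convex values, so Mazur's lemma gives $b\in A(y,w)$ a.e. Passing to the limit, we find that the right side of (4.3) is nonpositive for this $w$ and $b$ as well.

Now define
$$\hat z=(I+A(y,\cdot))^{-1}(z+a),\qquad\hat b=z+a-\hat z\in A(y,\hat z),$$
and let $\Omega_n=\{|\hat z|\le n\}$. Fix $r\in\mathcal R$ and a bounded Borel selection $v$ of $D$. Since $ds$, $d\theta$ and $dy$ are mutually singular, we can choose $u$ so that

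- $u=r$ on $\Gamma$;
- $u=v$ on a Lebesgue null subset of $\Omega$ carrying $\theta$;
- $u=\frac12(z+\hat z)$ a.e. on $\Omega_n$, and $u=z$ a.e. on $\Omega\setminus\Omega_n$.

Put $b_c=A^0(y,c)$. Almost everywhere on $\Omega_n$ we have
$$w-z=(\hat z-w)+2\lambda(c-u),\qquad c-w=(1-\lambda)(c-u).$$
Monotonicity therefore gives
$$(b-a)\cdot(w-z)\le(\hat b-a)\cdot(\hat z-w)+2\lambda(b_c-a)\cdot(c-u).$$
As $\lambda\to0$, the right side tends in $L^1(\Omega_n)$ to $-\frac12|\hat z-z|^2$. Outside $\Omega_n$, the left side is at most $\lambda(b_c-a)\cdot(c-z)$. On $\Gamma$, $w-r\to0$ uniformly. Thus (4.3) yields
$$\int a\cdot z\,dy+\int v\cdot\xi\,d\theta+\tfrac12Q(k)+\tfrac12\int_{\Omega_n}|\hat z-z|^2dy\le\tfrac12Q(k-r).$$

Take $v=P_y(c+j\xi)$. For every $\zeta\in D(y)$ it satisfies $v\cdot\xi\ge\zeta\cdot\xi-|\zeta-c|^2/(2j)$. Hence $v\cdot\xi\ge c\cdot\xi$, and $v\cdot\xi\to\sigma(y,\xi)$ as $j\to\infty$. Letting $j$ and $n$ tend to infinity, we conclude that
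$$e(z)+\tfrac12\int_\Omega|\hat z-z|^2dy\le\tfrac12Q(k-r)\quad\text{for all }r\in\mathcal R. \tag{4.4}$$
The left side is nonnegative by (3.3). Relative maximality gives $k\in\mathcal R$. Taking $r=k$, we get $e(z)=0$ and $\hat z=z$. These are (3.2) and (3.1). ∎

**Theorem 2.** *Suppose the sets $D(y)$ are uniformly bounded and $\mathcal R$ is relatively maximal.*

(a) *The solutions of (1.2) with boundary value in $\mathcal R$ form a nonempty, convex, weak\* compact set.*

(b) *If $A(y,\cdot)$ is strictly monotone for almost every $y$, the solution is unique.*

(c) *The operator $T+A$ with boundary condition $\mathcal R$ is maximal monotone in $L^2(\Omega;\mathbb R^N)$.*

**Proof.** The pairs $(z,\ell)$ admitted in (4.1) now form a convex weak\* compact set $K$. Suppose (4.2) has no solution in $K$. By compactness, finitely many of its inequalities are already inconsistent. By separation in finite dimensions, some convex combination $\sum\lambda_jG_{w_j,b_j,r_j}$ is then positive throughout $K$.

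Put $\bar w=\sum\lambda_jw_j$ and $\bar r=\sum\lambda_jr_j$, and evaluate this combination at
$$z=\bar w,\qquad\ell=\tfrac12(\bar w|_\Gamma+\bar r).$$
Here $\int\bar w\cdot T\bar w\,dy=\frac12Q(\bar w)$ and $Q(\ell,\bar r-\bar w)=\frac12Q(\bar r)-\frac12Q(\bar w)$. The value is therefore
$$-\tfrac12\sum_{i,j}\lambda_i\lambda_j\int(b_i-b_j)\cdot(w_i-w_j)\,dy-\tfrac14\sum_{i,j}\lambda_i\lambda_jQ(r_i-r_j)\le0,$$
a contradiction. Thus (4.2) defines a nonempty compact convex subset of $K$, and Proposition 4 gives (a).

Inequality (3.4) with $\varphi=1$ gives (b) and the monotonicity in (c). Applying (a) to $A+I-f$ for each $f\in L^2$ gives maximality. ∎

**Theorem 3.** *Let $D$ be compact and independent of $y$, and let $\mathcal R$ be any saturated subset of $\mathcal D$. The following are equivalent.*

(a) *$\mathcal R$ is relatively maximal.*

(b) *For each $f\in L^1$, the inclusion $Tz+z+N_D(z)\ni f$ has a solution with boundary value in $\mathcal R$, and any two such solutions, for data $f$ and $f'$, satisfy*
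$$\int|z-z'|^2dy\le\int(f-f')\cdot(z-z')\,dy. \tag{4.5}$$

**Proof.** Theorem 2 and (3.4) show that (a) implies (b).

Assume (b). By Gagliardo's theorem [18], every $k\in\mathcal D$ is the trace of some $w_k\in W^{1,1}(\Omega)$. Projecting onto $D$, we may suppose $w_k$ takes its values in $D$. Formula (1.3) holds for bounded $W^{1,1}$ functions, so $w_k$ is a solution for $f_k=Tw_k+w_k$, with boundary value $k$.

For $k,k'\in\mathcal R$, inequality (4.5) applied to $w_k$ and $w_{k'}$ says that $Q(k-k')\ge0$. Thus $\mathcal R$ is dissipative.

Suppose $k\in\mathcal D$ and $\mathcal R\cup\{k\}$ is dissipative. Let $z$ be a solution for $f_k$ with boundary value $k'\in\mathcal R$. By (3.4),
$$\int|z-w_k|^2dy\le-\tfrac12Q(k-k')\le0.$$
Hence $z=w_k$ and $S_\nu k=S_\nu k'$, so $k\in\mathcal R$. ∎

## 5. Local Boundary Conditions and Their Relaxation.

Given a symmetric matrix $S$, write $q(\zeta)=\zeta\cdot S\zeta$. A subset of $\mathbb R^N$ is *dissipative* if $q$ is nonnegative on differences of its points. Relative maximality in a convex set $D$ is defined as before.

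**Proposition 5.** *Suppose the sets $D(y)$ are uniformly bounded. Let $C(y)$, $y\in\Gamma$, be a measurable multifunction whose values are almost everywhere relatively maximal in $D(y)$ for $S_\nu(y)$. Then the set $\mathcal R$ of its measurable selections is relatively maximal.*

**Proof.** Clearly $\mathcal R$ is dissipative. The sets $C(y)$ are closed and nonempty, so they have a pointwise dense sequence of measurable selections $r_j$. Let $k\in\mathcal D\setminus\mathcal R$. Where $k(y)\in C(y)$, put $r=k$. Elsewhere put $r=r_j$ for the first $j$ with $(k-r_j)\cdot S_\nu(k-r_j)<0$. Then $r\in\mathcal R$ and $Q(k-r)<0$. ∎

A classical boundary condition is a maximal dissipative subset $B$ of all of $\mathbb R^N$. Its intersection with $D$ need not be relatively maximal. For example, let $q=\zeta_1^2-\zeta_2^2$, let $D$ be the unit disc, and let $B=\{\zeta_2=g\}$ with $0\le g<1$. Dissipative sets are graphs with Lipschitz constant at most $1$, and the chord $B\cap D$ is relatively maximal exactly when $g\le1/\sqrt2$. For larger $g$ it can be prolonged either along the circle or along lines of slope $\pm1$.

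We make a definite choice by means of a boundary layer, as is done for viscous limits of hyperbolic systems [19]. Let $\Pi$ be the orthogonal projection onto the range $V$ of $S$. For $\zeta\in V$, let $\beta(\zeta)$ be $\zeta$ minus its nearest point in $\Pi D$. A *layer* is a solution in $V$ of
$$S\dot\zeta(t)=\beta(\zeta(t)),\quad t\ge0,\qquad\zeta(0)\in\Pi B. \tag{5.1}$$
This equation arises formally when the constraint is penalized. Let $C_0$ be the set of limits at infinity of convergent layers, and define the *relaxation* of $B$ by
$$C=\{\eta\in D\mid q(\eta-r)\ge0\text{ for all }r\in C_0\}. \tag{5.2}$$

**Theorem 4.** *Let $D$ be compact and convex with nonempty interior, and let $B$ be maximal dissipative in $\mathbb R^N$. Then $C$ is relatively maximal in $D$, and*
$$B\cap D\subset C\subset B\cup\operatorname{bdry}D.$$
*If $S$, $D$ and $B$ depend measurably on $y\in\Gamma$, so does $C$.*

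**Proof.** By maximality $B=B+\ker S$, and $\Pi$ maps interior points of $D$ to interior points of $\Pi D$ in $V$. We may therefore assume $S$ nonsingular. Let $V_\pm$ be its positive and negative spectral subspaces, normed by $|q|^{1/2}$. A dissipative set is the graph of a nonexpansive map from a subset of $V_+$ to $V_-$. By Kirszbraun's theorem, $B$ is such a graph over all of $V_+$.

The map $\beta$ is Lipschitz and monotone, and its zeros are the points of $D$. Hence $q(\zeta-\zeta')$ is nondecreasing along any two solutions of the differential equation. It follows that $C_0$ is dissipative and
$$B\cap D\subset C_0\subset C.$$
The image $B_j$ of $B$ under the flow at time $j$ is closed and dissipative. Its projection on $V_+$ is closed, and it is open by invariance of domain. That projection is therefore all of $V_+$.

Fix $\eta\in D$. We can thus choose layers $\zeta_j$ with $\zeta_j(j)-\eta\in V_-$. Let the ball of radius $\delta$ about $c$ lie in $D$, and write $\beta_j=\beta(\zeta_j)$. Then
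$$\frac d{dt}q(\zeta_j-c)=2\beta_j\cdot(\zeta_j-c)\ge2|\beta_j|^2+2\delta|\beta_j|.$$
With positive constants $\gamma,K$ independent of $j$, we have
$$q(\zeta_j(j)-c)\le K-\gamma|\zeta_j(j)|^2,\qquad q(\zeta_j(0)-c)\ge-K(1+|\zeta_j(0)|).$$
The second inequality comes from comparing $\zeta_j(0)$ with a fixed point of $B$. Since $D$ is bounded, (5.1) also gives $|\zeta_j(0)|\le K+K\int_0^1|\beta_j|\,dt$. Therefore
$$\gamma|\zeta_j(j)|^2+2\int_0^j\big(|\beta_j|^2+\delta|\beta_j|\big)dt\le K'+K'\int_0^1|\beta_j|\,dt.$$
This bounds $\zeta_j(0)$, $\zeta_j(j)$ and the length of $\zeta_j$ on $[0,j]$.

Let $\eta'$ be a cluster point of $\zeta_j(j)$. Along a further subsequence, $\zeta_j$ converges locally uniformly to a layer of finite length, with limit $r\in C_0$. Comparison with the constant solution $\eta$ gives
$$q(r-\eta)\le q(\eta'-\eta).$$
If $\eta\in C$, the left side is nonnegative. Since $\eta'-\eta\in V_-$, it follows that $\eta'=\eta$.

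Every $\eta\in C$ is thus the limit of the whole sequence $\zeta_j(j)\in B_j$. Hence $C$ is dissipative. It is relatively maximal by (5.2), because $C_0\subset C$. If moreover $\eta\in\operatorname{int}D$, then $\zeta_j(j)$ is an equilibrium for large $j$, so it equals $\zeta_j(0)\in B$. Therefore $\eta\in B$.

Finally, measurable data can be made Borel by a change on a null set. The graph of $C_0(y)$ is then a projection of a Borel set. By the measurable projection theorem, $\operatorname{cl}C_0(y)$ has a dense sequence of measurable selections. Thus (5.2) amounts to countably many measurable inequalities. ∎

By Proposition 5, Theorem 2 therefore applies to the relaxation of every measurable classical condition. The original condition holds wherever the boundary value is interior to the constraint.

## 6. Initial-Boundary Value Problems.

Let $\Omega=(0,\tau)\times\omega$, with $\omega$ a bounded Lipschitz domain and $y=(t,x)$. Suppose the coefficient of $\partial_t$ is the identity, so that $T=\partial_t+T'$. Write $\|\cdot\|$ for the norm of $L^2(\omega)$.

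**Theorem 5.** *Suppose the sets $D(t,x)$ are uniformly bounded. On the lateral boundary let $C(t,x)$ be measurable and relatively maximal, for instance the relaxation of a classical condition. Let $z_0$ be a measurable selection of $D(0,\cdot)$, and let $f\in L^1(0,\tau;L^2(\omega))$. Then*
$$\partial_tz+T'z+A(t,x,z)\ni f$$
*has exactly one solution with boundary value $z_0$ at $t=0$ and in $C(t,x)$ on the lateral boundary. It belongs to $C([0,\tau];L^2(\omega))$, and solutions for two sets of data satisfy*
$$\|z(t)-z'(t)\|\le\|z_0-z_0'\|+\int_0^t\|f-f'\|. \tag{6.1}$$

**Proof.** At $t=0$ we have $S_\nu=-I$, so $\{z_0(x)\}$ is relatively maximal. At $t=\tau$ we have $S_\nu=I$, so $D(\tau,x)$ is relatively maximal. Proposition 5 and Theorem 2 give existence.

In (3.4), take $\varphi$ depending only on time and approximating the indicator of $[0,t]$. For almost every $t$ we get
$$\tfrac12\|z(t)-z'(t)\|^2\le\tfrac12\|z_0-z_0'\|^2+\int_0^t\|f-f'\|\,\|z-z'\|.$$
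This gives (6.1) almost everywhere, and hence uniqueness.

It remains to prove continuity. For $\psi\in C_c^1(\omega)$, the function $t\mapsto\int z\cdot\psi\,dx$ has bounded variation. Since $z$ is bounded, it has weak one-sided limits $z(t\pm)$ in $L^2(\omega)$, and $z(0+)=z_0$.

Cut $\Omega$ at time $t$. By (2.1), the restrictions of $z$ to the lower and upper cylinders have boundary values $z_-=z(t-)$ and $z_+=z(t+)$ on the cut. There $\mu$ equals $(z_--z_+)\,dx$. If $e_-$ and $e_+$ are the quantities (3.3) for the two cylinders, then
$$0=e(z)=e_-+e_++\int_\omega\Big[\sigma(y,z_--z_+)+\tfrac12|z_+|^2-\tfrac12|z_-|^2\Big]dx.$$
Since $z_-\in D(y)$, the integrand is at least $\frac12|z_--z_+|^2$. Thus $z$ is weakly continuous, $\mu$ charges no time slice, and $e_-=0$.

The identity $e_-=0$ expresses $\|z(t)\|^2$ as a continuous function on $(0,\tau]$ which tends to $\|z_0\|^2$ at $0$. Together with weak continuity, this gives strong continuity. ∎

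## 7. Unbounded Constraints.

We first return to arcs. Let $\Omega=(t_0,t_1)$ and $T=S\,d/dt$, with $S$ constant and nonsingular. The role of the two Lagrangians in [1] is taken by Fitzpatrick's function [20],
$$F(t,w,g)=\sup\{b\cdot w+g\cdot\zeta-b\cdot\zeta\mid b\in A(t,\zeta)\}.$$
It is convex in $(w,g)$ and equals $w\cdot g$ when $g\in A(t,w)$.

Call an absolutely continuous arc $v$ *admissible* if $v(t)\in D(t)$ for all $t$ and $F(t,v,-S\dot v)$ has a summable majorant. Let $\mathcal E\subset\mathbb R^{2N}$ be the set of endpoint pairs of admissible arcs. For (1.1), Fenchel's inequality shows that an absolutely continuous pair $(x,p)$ is admissible if $x$ and $p$ have finite primal and dual costs.

**Theorem 6.** *Let $\mathcal R$ be relatively maximal. Suppose some admissible arc $\bar v$ satisfies $\bar v(t)\in\operatorname{int}D(t)$ for all $t\in[t_0,t_1]$, and*
$$0\in\operatorname{int}(\operatorname{co}\mathcal R-\mathcal E). \tag{7.1}$$
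*Then $S\dot z+A(t,z)\ni0$ has a solution of bounded variation with $(z(t_0+),z(t_1-))\in\mathcal R$.*

**Proof.** Let $U_M$ be the closed ball of radius $M$. For large $M$, the operator $A+N_{U_M}$ satisfies (H₁)–(H₃) with constraint $D\cap U_M$. By Zorn's lemma, extend $\mathcal R\cap(U_M\times U_M)$ to a relatively maximal relation for that constraint. Theorem 2 gives a solution $z_M$ with boundary value $k_M$.

It suffices to bound $z_M$ uniformly. Indeed, by Proposition 4, each inequality (4.2) of the original problem holds at $(z_M,k_M)$ for large $M$. A weak\* cluster point then satisfies all of them, and Proposition 4 applies again.

Drop the subscript $M$. Let $w$ be a continuous selection of $D$ with $|w|\le M$, and let $v$ be absolutely continuous. The normal cone term has the favorable sign, so
$$a\cdot w-S\dot v\cdot z-a\cdot z\le F(t,w,-S\dot v).$$
Integrate this, using $e(z)=0$ for the truncated problem and (2.1) for $v$. The result is
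$$\int(w-v)\cdot d\mu+\tfrac12Q(k)-Q(k,v)\le\int F(t,w,-S\dot v)\,dt. \tag{7.2}$$

For fixed $\ell=\sum\lambda_jr_j\in\operatorname{co}\mathcal R$ and large $M$, dissipativity gives
$$\tfrac12Q(k)\ge Q(k,\ell)-\tfrac12\sum\lambda_jQ(r_j).$$
Taking $w=v$ admissible in (7.2), we find $Q(k,\ell-v|_\Gamma)$ bounded above independently of $M$. By (7.1) and the nonsingularity of $S$, finitely many such inequalities bound $k$.

To bound $\mu$, we adapt the feedback construction in the proof of [1, Theorem 3]. Choose $\varepsilon>0$ so that the arcs $\bar v\pm\varepsilon e_i$ are interior. Set $b_i^\pm=A^0(t,\bar v\pm\varepsilon e_i)$ and
$$\gamma(t,x)=\varepsilon^{-1}\sum_{i,\pm}\max(\pm x_i,0)\,\big(b_i^\pm(t)+S\dot{\bar v}(t)\big).$$
If $\sum|x_i|\le\varepsilon$, the pair $(\bar v+x,\,-S\dot{\bar v}+\gamma(t,x))$ is a convex combination of $(\bar v,-S\dot{\bar v})$ and the pairs $(\bar v\pm\varepsilon e_i,b_i^\pm)$. Hence $F$ has a single summable majorant on all these pairs.

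Given a continuous function $u$, solve
$$-S\dot h=\gamma(t,h+u),\qquad h(t_0)=0.$$
The function $\gamma$ vanishes at $x=0$ and has a summable Lipschitz constant, so $\|h\|_\infty\le K\|u\|_\infty$. For all $u$ in a small fixed ball we may therefore use $v=\bar v+h$ and $w=v+u$ in (7.2). This bounds $\int u\cdot d\mu$ uniformly in $u$ and $M$. The variation of $z_M$ is thus bounded, and so is $z_M$. ∎

Condition (7.1) uses an interior where [1, Theorem 4] uses a relative interior. On the other hand, Theorem 6 requires neither a Lagrangian nor a product constraint.

Finally, consider the slab $(0,1)\times\mathbb R^{d-1}$. Let $S_1\ne0,S_2,\dots,S_d$ be constant symmetric matrices, possibly singular. Let $A$ be maximal monotone and independent of $y$, with $0\in A(0)$ and $0\in\operatorname{int}D$. Let $\Pi$ be the orthogonal projection onto the range $V$ of $S_1$, and put $D'=\operatorname{cl}\Pi D$. Fix a relation $\mathcal R\subset D'\times D'$ which contains $0$ and is relatively maximal for $S_1\,d/dt$.

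Define an operator $\mathcal A_1$ in $L^2(0,1;\mathbb R^N)$ by declaring that $g\in\mathcal A_1z$ if

- $\zeta=\Pi z$ has bounded variation and $(\zeta(0+),\zeta(1-))\in\mathcal R$;
- $g-S_1\dot\zeta\in A(z)$ a.e.;
- the singular part of $-S_1d\zeta$ is normal to $D'$, as in Proposition 3.

Let $\mathcal A$ act on $L^2$ of the slab by applying $\mathcal A_1$ on almost every transversal segment. Let $T'=\sum_{i\ge2}S_i\partial_i$, with its skew-adjoint realization.

**Theorem 7.** *Under these assumptions, with $D$ bounded or not, the closure of $\mathcal A+T'$ is maximal monotone. If $f,\partial_2f,\dots,\partial_df\in L^2$, then $z+\mathcal Az+T'z\ni f$ has exactly one solution.*

**Proof.** The operator $\mathcal A_1$ is monotone by (3.4), applied in $V$ to $\Pi z$. To prove it maximal, fix $f\in L^2(0,1)$ and put $J=(I+A)^{-1}$. Let $A'(t,\cdot)$ be the inverse of the continuous monotone map
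$$b\mapsto\Pi J(b+f(t)),\qquad b\in V.$$
It is maximal monotone on $V$ and measurable in $t$.

For $z=J(b+f)$ we have $b+f-z\in A(z)$. Comparison with $w\in\operatorname{int}D$ gives
$$b\cdot(\Pi z-\Pi w)\ge\tfrac12|z|^2-K(1+|f|^2), \tag{7.3}$$
where $K$ is locally bounded in $w$. Replacing $w$ by $w+\varepsilon b/|b|$, we get
$$b\cdot\big(\Pi J(b+f)-\Pi w\big)\ge\varepsilon|b|-K(1+|f|^2).$$
By Brouwer's theorem, $\Pi J(b+f)=\Pi w$ has a solution, and every solution satisfies $\varepsilon|b|\le K(1+|f|^2)$. Thus $A'$ satisfies (H₁)–(H₃) with constraint $D'$.

By (7.3), $\Pi w$ is admissible for $A'$ whenever $w$ is an affine arc in $\operatorname{int}D$. The hypotheses of Theorem 6 therefore hold. Let $\zeta$ be the resulting solution, and put $a=-S_1\dot\zeta$ and $z=J(a+f)$. Then $\Pi z=\zeta$, and (7.3) with $w=0$ shows that $z\in L^2$. Hence $f-z\in\mathcal A_1z$.

So $\mathcal A_1$ is maximal monotone. Since $0\in\mathcal A_10$, applying its resolvent on each segment shows that $\mathcal A$ is maximal monotone too.

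Now let $f$ be as in the theorem. Let $z_\lambda$ solve $z_\lambda+\mathcal Az_\lambda+T'_\lambda z_\lambda\ni f$, where $T'_\lambda$ is the Yosida approximation. The map $f\mapsto z_\lambda$ is nonexpansive and commutes with tangential translations. Therefore $\|\partial_iz_\lambda\|\le\|\partial_if\|$ for $i\ge2$, and $\|T'_\lambda z_\lambda\|\le\|T'z_\lambda\|$ stays bounded.

By the criterion of Brezis, Crandall and Pazy [21, Théorème 2.4], this boundedness implies that $f$ lies in the range of $I+\mathcal A+T'$. Uniqueness follows from monotonicity. Such $f$ are dense in $L^2$, so the closure of $\mathcal A+T'$ is maximal monotone. ∎

Unbounded constraints in domains with curved boundary are not covered, so the results of [10] and [11] are not contained in ours. Nor do we prove that penalized problems converge to the relaxation (5.2).
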